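# The worst-case training time for selecting several brain-controlled buttons

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain-computer interface with $m\ge2$ buttons needs $m$ mental tasks that can be told apart. We ask how many independent trials are needed to choose them among $K$ candidates and to train a randomized decision rule. The weakest button must come within $\varepsilon$ of the best rate achievable with any $m$ tasks and any mixture of $2^d$ given classifiers. Let $t=K-m$ be the number of discarded tasks. For $\varepsilon\le1/12$ and $d\ge 50+K\log_2K$, we prove that the number of trials needed, in the worst case over classifiers and feature distributions, is

$$\frac{d}{\varepsilon^2}\,\min\left\{K,\ (t+1)\,\varepsilon^{-1+2^{-t}}\right\},$$

up to a factor $O(1+\min\{t,\log\log(1/\varepsilon)\})$. When $K\ge1/\varepsilon$, the exponent of $1/\varepsilon$ is thus $2,\ 5/2,\ 11/4,\ 23/8,\dots$ for $t=0,1,2,3,\dots$ Presenting all tasks equally often costs $Kd/\varepsilon^2$. The upper bound comes from an adaptive algorithm, which is not computationally efficient. Its output is more general than a mixture of the given classifiers. For small $\varepsilon$ and large $K$, we show that restricting the output to mixtures makes the cost exponential in $t$.

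## 1 Introduction

A brain-computer interface (BCI) presses a button when it recognizes a mental task, such as an imagined movement, in the user's brain activity. Which tasks can be recognized depends on the user. A training session must therefore both select the tasks and fit a classifier, and every trial adds to the user's fatigue.

Fruitet, Carpentier, Munos and Clerc [1] treated the case of one button as a bandit problem. Their algorithm, *UCB-classif*, concentrates the trials on the task that is best separated from rest. They left the selection of several tasks, for several buttons, as a direction for future work. The survey [2] also proposes multi-button calibration as a bandit problem.

With several buttons, a task no longer has a value of its own. Two excellent tasks may be confused with each other, and discarding one task changes the rates attainable by all the others. Algorithms that identify the $m$ arms with the highest means [3] do not address this interaction.

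Suppose that an oracle told us which tasks to keep. Making every button reliable would then be a problem of multi-distribution learning [4]. For a set of $2^d$ classifiers it can be solved with $O((d+K\log K)/\varepsilon^2)$ adaptive trials [5], and similar bounds hold for classes of VC dimension $d$ [6, 7]. For large $d$, this is the price of one ordinary training.

Without the oracle, the *uniform* strategy, which presents all tasks equally often, pays this price $K$ times. Trying every subset in turn is no cheaper. We know of no better earlier bound, even when a single task is to be discarded. The closest results concern different problems. Qiao [8] allows adversarial sources, but assumes a perfect classifier for the others and returns a separate classifier for each source. Barman and Fawzi [9] study the computation of the best $m$ inputs of a channel that is already known.

**Contributions** We determine the worst-case cost of having no oracle, in terms of the number $t=K-m$ of discarded tasks.

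- We give an algorithm for finite classes which, for large $d$, costs $O((t+1)\varepsilon^{-1+2^{-t}})$ ordinary trainings, independently of $K$ (Theorem 1).
- We prove a lower bound for all strategies and all decision rules. For large $d$, it matches up to a constant for each fixed $t$, and up to $O(\log\log(1/\varepsilon))$ for all $t$ (Theorem 2).
- We show that strategies returning a mixture of the given classifiers, as is usual in multi-distribution learning, need a number of trials exponential in $t$ when $\varepsilon$ is small and $K\ge\varepsilon^{-t}$ (Theorem 3).

Section 2 sets out the model. Section 3 presents the algorithm and its guarantee. Section 4 gives the lower bounds and the comparison with the uniform strategy. The proofs are in the Supplementary Material, after the references.

## 2 Model and protocol

### 2.1 The training session

Task $k\in[K]=\{1,\dots,K\}$ produces features with an unknown law $P_k$ on a space $\mathcal X$. We assume nothing about these laws. At each trial, a strategy chooses a task $k$ in view of the past, and observes a fresh independent sample from $P_k$.

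At the end, the strategy returns a *discard set* $T\subset[K]$ of size $t=K-m$, where $2\le m\le K$. It also returns a *rule* $f$, which answers $k$ with probability $f(k\mid x)$ on seeing $x$. An answer in $T$ presses no button.

### 2.2 Evaluation of performances

The classification rate of task $k$ and the rate of the weakest button are

$$r_k(f)=\int f(k\mid x)\,dP_k(x),\qquad W(T,f)=\min_{k\notin T}r_k(f).$$

We use the minimum because a high average rate can hide a button that never works.

We are given a set $\mathcal H$ of at most $2^d$ classifiers $h:\mathcal X\to[K]$. Write $\operatorname{conv}\mathcal H$ for their mixtures. The benchmark is

$$W^*=\max_{|T|=t}\ \max_{f\in\operatorname{conv}\mathcal H}W(T,f).$$

A strategy *succeeds* if $W(T,f)\ge W^*-\varepsilon$. Its rule need not lie in $\operatorname{conv}\mathcal H$. Let $N^*$ be the least budget such that, for every such $\mathcal H$, some strategy within this budget succeeds with probability at least $2/3$ under all laws $P_1,\dots,P_K$. Our bounds involve

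$$M(\varepsilon)=\min\left\{K,\ (t+1)\,\varepsilon^{-1+2^{-t}}\right\}.$$

For $\lambda\in\mathbb R_+^K$, we write $|\lambda|=\sum_k\lambda_k$ and $\lambda(T)=\sum_{k\in T}\lambda_k$. The symbols $\le$, $\vee$ and $\wedge$ denote coordinatewise order, maximum and minimum. The constants $c,C>0$ are universal.

## 3 A bandit algorithm for selecting several tasks

### 3.1 Modeling the problem by prices

The algorithm uses $x$ only through $(h(x))_{h\in\mathcal H}$, so we may take $\mathcal X$ finite. A *forecast* is a tuple $Q=(Q_1,\dots,Q_K)$ of laws on $\mathcal X$. Let $q_k(f)$ be the rate of $f$ on task $k$ under $Q$.

If a correct answer on task $k$ earns the price $\lambda_k$, the best rule earns

$$\Psi_Q(\lambda)=\max_f\ \lambda\cdot q(f)=\sum_x\max_k\lambda_kQ_k(x).$$

By the minimax theorem, the best rate of the weakest button after discarding $T$ is

$$V_T(Q)=\max_f\min_{k\notin T}q_k(f)=\min\{\Psi_Q(\lambda):\ |\lambda|=1,\ \lambda(T)=0\}.\tag{1}$$

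Fix a target rate $v\in[0,1]$, and define the *deficit*

$$D_Q(\lambda)=v|\lambda|-\Psi_Q(\lambda).$$

A price vector that vanishes on $T$ and has a positive deficit proves that, under $Q$, discarding $T$ does not allow the rate $v$. Checking this proof against data requires sampling the tasks in proportion to their prices.

There are $B=\binom Kt$ discard sets, and each may need different prices. Our main structural result is that one vector of small mass dominates suitable prices for all of them.

**Proposition 1** *Let $Q$ be a forecast, $v\in[0,1]$ and $\eta\in(0,1)$. There is $w\in[0,1]^K$ with $|w|\le48M(\eta)$ such that every discard set $T$ has a vector $\mu^T$ with*

$$0\le\mu^T\le w,\qquad|\mu^T|\le1,\qquad\mu^T(T)=0,\qquad v-V_T(Q)\le\eta+8D_Q(\mu^T).$$

The proof uses the submodularity of $\Psi_Q$ on a lattice [10], whose version for sets underlies [9]. Submodularity forces the deficits of successive price vectors to add up. The greedy construction of these vectors resembles the semi-ladder algorithms of [11], and the resulting sequences are weighted relatives of the set-pair systems of [12, 13]. The new point is that the addition of deficits keeps these sequences short.

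### 3.2 The Price-classif algorithm

One run has parameters $v$, $\eta\le1/2$ and a confidence level $\delta'$. Set

$$A=96M(\eta),\qquad n=\left\lceil\frac2{\eta^2}\max\left\{A\log\frac{10B|\mathcal H|}{\delta'},\ 2K\log\frac{10BK}{\delta'}\right\}\right\rceil.$$

Let $\mathcal Q$ be a finite set of forecasts that approximates every forecast to within $1/n$ in total variation on each task. To each $Q\in\mathcal Q$ we attach:

- the vectors $w$ and $\mu^T$ of Proposition 1;
- rules $f^T$ attaining the maximum in (1);
- sampling probabilities $p_k=w_k/A+(1-|w|/A)/K$, so that $p_k\ge\max\{w_k/A,\,1/(2K)\}$.

The forecasts need not be close to the truth. They only have to withstand two families of bettors. Bettor $(T,h)$ bets that $h$ does better than forecast at the prices $\mu^T$. Bettor $(T,j)$ bets that $f^T$ does worse than forecast on task $j$. Their payoffs, which lie in $[0,1]$, are

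$$b_{T,h}(Q,k,x)=\frac{\mu_k^T}{Ap_k}\mathbf 1\{h(x)=k\},\qquad b_{T,j}(Q,k,x)=\frac{\mathbf 1\{k=j\}}{2Kp_k}\bigl(1-f^T(j\mid x)\bigr).$$

The net gain of bettor $i$ is

$$Z_i(Q,k,x)=b_i(Q,k,x)-\sum_{x'}Q_k(x')\,b_i(Q,k,x').$$

> **The Price-classif algorithm**
>
> **Parameters:** $v,\eta,\delta'$.
>
> Give each bettor $(T,h)$ the capital $C_i=1/(2B|\mathcal H|)$, and each bettor $(T,j)$ the capital $C_i=1/(2BK)$.
>
> **for** $s=1,\dots,n$ **do**
>
> 1. Choose a distribution on $\mathcal Q$ that minimizes the worst case, over the true laws, of the expectation of $\sum_iC_iZ_i$.
> 2. Draw $Q^s$ from it. Present a task $k\sim p(Q^s)$ and observe $x$.
> 3. Multiply each $C_i$ by $1+\eta Z_i(Q^s,k,x)$.
>
> **end for**
>
> For each $T$, let $\bar f^T$ be the average of the $n$ rules $f^T(Q^s)$.
>
> Estimate all rates $r_k(\bar f^T)$ from $\lceil\log(6BK/\delta')/(2\eta^2)\rceil$ new trials per task.
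>
> Return the pair $(T,\bar f^T)$ with the largest estimate $\widehat W$ of $W$.

Table 1: Pseudo-code of one run of *Price-classif*.

Step 1 is the minimax method of calibration and defensive forecasting [14, 15]. Choosing experiments from a forecast is the principle of [16], and using one predictor for many objectives is that of [17].

The complete algorithm searches for $v$. It keeps an interval $[v_-,v_+]$, initially $[0,1]$, and a stored pair $(T,f)$, initially arbitrary. While $\ell=v_+-v_->\varepsilon$, it makes a run with

$$v=v_-+2\ell/3,\qquad\eta=\ell/90,\qquad\delta'=\delta\varepsilon/(3\ell).$$

If $\widehat W\ge v-29\eta$, it stores the returned pair and raises $v_-$ by $\ell/3$. Otherwise it sets $v_+=v$. At the end it returns the stored pair.

**Theorem 1** *Let $|\mathcal H|\le2^d$ and $\varepsilon,\delta\in(0,1)$. For all laws $P_1,\dots,P_K$, Price-classif succeeds with probability at least $1-\delta$, and its number of trials is at most*

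$$\frac C{\varepsilon^2}\left(M(\varepsilon)\,d+K\log\frac{KB}{\delta}\right).$$

Proposition 1 and Theorem 1 are proved in Appendix A.

### 3.3 Discussion on variants of this algorithm

**Resting state:** Rest can be included as a task that may not be discarded. Restrict $T$ accordingly in the benchmark and in the algorithm. The proof of Theorem 1 is unchanged. One button against rest is then the case $m=2$.

**Infinite classes:** Suppose that the sets $\{(x,k):h(x)=k\}$ have VC dimension at most $d$, under the usual measurability conditions. Their symmetric differences have VC dimension $O(d)$. By the $\varepsilon$-net theorem [18], $O((d\log(1/\varepsilon)+\log K)/\varepsilon)$ trials per task ensure the following with probability $9/10$: two classifiers that are correct on the same trials have rates within $\varepsilon$ on every task.

Keep one classifier for each pattern of correct answers. By Sauer's lemma there are $\exp(O(d\log(K/\varepsilon)))$ patterns, so Theorem 1 applies. At constant confidence, and up to logarithmic factors, the cost is that of Theorem 1 plus $Kd/\varepsilon$.

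## 4 Results

### 4.1 Performances of arbitrary strategies

The exponent in Theorem 1 cannot be improved.

**Theorem 2** *Let $\varepsilon\le1/12$, $d\ge50+2\log_2K$ and $\tau=\min\{t,\lceil\log_2\log_2(1/\varepsilon)\rceil\}$. Then*

$$N^*\ \ge\ c\,\frac d{\varepsilon^2}\min\left\{K,\ \frac{t+1}{\tau+1}\,\varepsilon^{-1+2^{-t}}\right\}.$$

*Strategies that present all tasks equally often need $cKd/\varepsilon^2$ trials in the worst case, for every $t$.*

The proof is in Appendix B. It builds many discard sets, each of which just fails because of one pair of tasks. One of these pairs is made slightly more separable by a hidden feature. Each pair must be searched for that feature separately.

Since $K\log(KB)\le(t+1)K\log K$ and $M(\varepsilon)\ge t+1$, the two theorems give the following.

**Corollary 1** *If $\varepsilon\le1/12$ and $d\ge50+K\log_2K$, then*

$$\frac c{\tau+1}\,\frac{M(\varepsilon)d}{\varepsilon^2}\ \le\ N^*\ \le\ C\,\frac{M(\varepsilon)d}{\varepsilon^2}.$$

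By Hoeffding's inequality, the uniform strategy succeeds with $O(K(d+\log K)/\varepsilon^2)$ trials. Table 2 compares the two costs. Adaptivity gains a factor of order at least $K/M(\varepsilon)$. When at least half of the tasks are discarded, the gain is only a constant in the worst case, and larger savings must come from favorable instances, as in [1].

| Discarded tasks $t$ | Uniform strategy | Optimal strategy |
|---|---|---|
| 0 | $Kd\,\varepsilon^{-2}$ | $d\,\varepsilon^{-2}$ (upper bound in [5]) |
| 1 | $Kd\,\varepsilon^{-2}$ | $d\,\varepsilon^{-5/2}$ |
| 2 | $Kd\,\varepsilon^{-2}$ | $d\,\varepsilon^{-11/4}$ |
| 3 | $Kd\,\varepsilon^{-2}$ | $d\,\varepsilon^{-23/8}$ |
| any fixed $t$ | $Kd\,\varepsilon^{-2}$ | $d\,\varepsilon^{-3+2^{-t}}$ |

Table 2: Worst-case numbers of trials, up to constants depending on $t$, under the assumptions of Corollary 1 and for $K\ge1/\varepsilon$.

### 4.2 Performances of mixtures

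The rules of *Price-classif* combine the answers of the classifiers in a way that depends on those answers. A mixture only picks one classifier at random. This freedom changes the cost exponentially.

**Theorem 3** *Let $\varepsilon$ be smaller than a universal constant, $t\ge1$, $K\ge\varepsilon^{-t}$ and $d\ge50+2\log_2K$. There is a class with $|\mathcal H|\le2^d$ for which every strategy that returns a rule in $\operatorname{conv}\mathcal H$, and succeeds with probability $2/3$ under all laws, needs at least*

$$c\,\frac d{\varepsilon^2}\left(\frac c{\varepsilon\log(1/\varepsilon)}\right)^t$$

*trials.*

The proof is in Appendix C.

## 5 Conclusion

For large finite classes and a fixed number $t$ of discarded tasks, selecting and training the buttons costs $\min\{K,\varepsilon^{-1+2^{-t}}\}$ ordinary trainings in the worst case, up to a constant. The saving is possible because a signal assigned to one button is lost to all the others, which is what makes the deficits add up.

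Our results concern the number of trials only. The algorithm is far too slow for online use, and we report no EEG experiments. It remains open to make it efficient, to close the $\log\log(1/\varepsilon)$ gap for growing $t$, and to decide whether the term $Kd/\varepsilon$ is needed for infinite classes.

## References

[1] J. Fruitet, A. Carpentier, R. Munos, and M. Clerc. Bandit algorithms boost motor-task selection for brain computer interfaces. *NIPS*, 2012.

[2] F. Heskebeck, C. Bergeling, and B. Bernhardsson. Multi-armed bandits in brain-computer interfaces. arXiv:2205.09584, 2022.

[3] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

[4] A. Blum, N. Haghtalab, A. Procaccia, and M. Qiao. Collaborative PAC learning. *NIPS*, 2017.

[5] N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: learning optimally from multiple distributions. *NeurIPS*, 2022.

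[6] Z. Zhang, W. Zhan, Y. Chen, S. Du, and J. Lee. Optimal multi-distribution learning. *COLT*, 2024.

[7] B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

[8] M. Qiao. Do outliers ruin collaboration? *ICML*, 2018.

[9] S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. *IEEE Transactions on Information Theory*, 2018.

[10] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[11] G. Fabiański, M. Pilipczuk, S. Siebertz, and S. Toruńczyk. Progressive algorithms for domination and independence. *STACS*, 2019.

[12] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1965.

[13] P. Frankl. An extremal problem for two families of sets. *European Journal of Combinatorics*, 1982.

[14] D. P. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[15] V. Vovk and G. Shafer. Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society B*, 2005.

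[16] D. J. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[17] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 1989.

[19] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

# Supplementary Material

## A The upper bound

### A.1 A combinatorial lemma

**Lemma 1** *Let $\theta\in(0,1]$. Let $T_1,\dots,T_L$ be sets of size $t$, and let $\lambda^1,\dots,\lambda^L$ be nonnegative vectors with $|\lambda^i|\le1$ and $\lambda^i(T_i)=0$. Suppose that for every $j$ and every nonempty $I\subset[j-1]$,*

$$\sum_{k\in T_j}\max_{i\in I}\lambda_k^i\ \ge\ \theta|I|.\tag{2}$$

*Then $L\le7(t+1)\theta^{-1+2^{-t}}$.*

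*Proof.* We use induction on $t$. For $t=0$, condition (2) forces $L\le1$.

Let $t\ge1$ and fix $j$. Order the indices $i<j$ by increasing value of $\max_{k\in T_j}\lambda_k^i$. Applying (2) to the first $r$ of them shows that the $r$-th value is at least $\theta r/t$. Hence $\sum_{i<j}\lambda^i(T_j)\ge\theta j(j-1)/(2t)$. Summing over $j$ gives

$$\sum_{i,j}\lambda^i(T_j)\ \ge\ \frac{\theta L(L^2-1)}{6t}.$$

Let $k$ be an element that lies in the largest number $L'$ of the sets $T_j$. The left side is at most $LL'$, so $L^2\le1+6tL'/\theta$.

Keep only the $L'$ indices whose set contains $k$. All their vectors vanish at $k$, so deleting $k$ from their sets preserves (2). By induction, $L'\le7t\,\theta^{-1+2^{1-t}}$. Therefore

$$L^2\le1+42t^2\theta^{-2+2^{1-t}}\le49(t+1)^2\theta^{-2+2^{1-t}}.\qquad\square$$

### A.2 Proof of Proposition 1

For $t=0$, take $w=\mu^\emptyset$ to be a minimizer in (1) if $V_\emptyset<v$, and zero otherwise. Assume now that $t\ge1$, and write $D=D_Q$.

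The function $D$ is positively homogeneous. Since $\Psi_Q$ is nondecreasing and $v\le1$, setting the coordinates of $\lambda$ in $T$ to zero lowers $D(\lambda)$ by at most $\lambda(T)$. Moreover,

$$D(\lambda\vee\lambda')+D(\lambda\wedge\lambda')\ \ge\ D(\lambda)+D(\lambda').\tag{3}$$

To see this, fix $x$ and let $a,a'$ be its contributions to $\Psi_Q(\lambda)$ and $\Psi_Q(\lambda')$. It contributes $\max\{a,a'\}$ to $\Psi_Q(\lambda\vee\lambda')$, and at most $\min\{a,a'\}$ to $\Psi_Q(\lambda\wedge\lambda')$. The linear parts of the two sides of (3) agree.

Fix $\Delta\in(0,1]$. Call $T$ *bad* if $V_T\le v-\Delta$. Say that $w$ *refutes* $T$ if there is $0\le\mu\le w$ with $|\mu|\le1$, $\mu(T)=0$ and $D(\mu)\ge\Delta/4$.

Start from $w^0=0$. While some bad set $T_j$ is not refuted by $w^{j-1}$, use (1) to choose $\lambda^j$ with

$$|\lambda^j|=1,\qquad\lambda^j(T_j)=0,\qquad D(\lambda^j)\ge\Delta,$$

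and put $w^j=w^{j-1}\vee\lambda^j$. The process stops, because $T_j$ is refuted from then on.

Write $w_I=\bigvee_{i\in I}\lambda^i$, with $w_\emptyset=0$. Let $i$ be the largest element of a nonempty set $I$. The vector $w_{I\setminus\{i\}}\wedge\lambda^i$ lies below $w^{i-1}$, vanishes on $T_i$ and has mass at most one. Since $T_i$ was not refuted, its deficit is less than $\Delta/4$. By (3) and induction on $|I|$,

$$D(w_I)\ge\tfrac34\Delta|I|.$$

Now let $I\subset[j-1]$ be nonempty, and obtain $\mu$ from $w_I$ by setting the coordinates in $T_j$ to zero. The vector $\mu/|I|$ lies below $w^{j-1}$ and has mass at most one. Since $T_j$ was not refuted,

$$\tfrac14\Delta|I|>D(\mu)\ge D(w_I)-w_I(T_j).$$

Thus $w_I(T_j)\ge\Delta|I|/2$, which is (2) with $\theta=\Delta/2$. By Lemma 1, the final vector $w^{(\Delta)}$ has mass at most $14(t+1)\Delta^{-1+2^{-t}}$. It refutes every bad set.

Let $w$ be the coordinatewise maximum of $w^{(\Delta)}$ over the values $\Delta=\eta,2\eta,4\eta,\dots$ that are at most one. Its entries are at most one, so $|w|\le K$. Since $1-2^{-t}\ge1/2$, we also have

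$$|w|\le\frac{14}{1-2^{-1/2}}(t+1)\eta^{-1+2^{-t}}\le48(t+1)\eta^{-1+2^{-t}}.$$

If $v-V_T<\eta$, take $\mu^T=0$. Otherwise $v-V_T\in[\Delta,2\Delta)$ for one of these scales, and the corresponding refutation has $D(\mu^T)\ge(v-V_T)/8$. $\square$

### A.3 Proof of Theorem 1

We first study one run.

**The total capital stays bounded.** Fix the current capitals, with sum $S$. Let $G(Q,P)$ be the expectation of $\sum_iC_iZ_i$ when the forecast is $Q$ and the true laws are $P$. It is affine in $P$. For every $P$, a forecast $Q\in\mathcal Q$ within $1/n$ of $P$ satisfies $G(Q,P)\le S/n$.

By the minimax theorem, the distribution chosen in Step 1 therefore has $\mathbb E\,G(Q,P)\le S/n$ for all $P$. The final total capital has expectation at most $(1+\eta/n)^n\le e$.

Let $C_i^0$ be the initial capitals, and $Z_{i,s}$ the gains in round $s$. By Markov's inequality, with probability at least $1-\delta'/3$,

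$$\prod_s(1+\eta Z_{i,s})\le\frac{3e}{\delta'C_i^0}\quad\text{for all }i.\tag{4}$$

**No bettor has a large expected gain.** Let $\mathbb E_s$ denote expectation given the past and $Q^s$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Hence

$$\sum_iC_i^0\prod_{s'\le s}\frac{\exp\bigl(\eta\,\mathbb E_{s'}Z_{i,s'}-2\eta^2\,\mathbb E_{s'}Z_{i,s'}^2\bigr)}{1+\eta Z_{i,s'}}$$

is a nonnegative supermartingale that starts at one. With probability at least $1-\delta'/3$, its final value is at most $3/\delta'$. Together with (4), this gives, for all $i$,

$$\sum_s\mathbb E_sZ_{i,s}\le2\eta\sum_s\mathbb E_sZ_{i,s}^2+\frac2\eta\log\frac5{\delta'C_i^0}.\tag{5}$$

We use the index $s$ for the objects attached to $Q^s$. For $i=(T,h)$,

$$\mathbb E_sZ_{i,s}=\frac1A\,\mu_s^T\cdot\bigl(r(h)-q^s(h)\bigr),\qquad\mathbb E_sZ_{i,s}^2\le\sum_k\frac{(\mu^T_{s,k})^2}{A^2p_{s,k}}\le\frac1A.$$

For $i=(T,j)$,

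$$\mathbb E_sZ_{i,s}=\frac{q_j^s(f_s^T)-r_j(f_s^T)}{2K},\qquad\mathbb E_sZ_{i,s}^2\le\frac1{2K}.$$

By (5) and the choice of $n$, for all $T$, $h$ and $j$,

$$\frac1n\sum_s\mu_s^T\cdot\bigl(r(h)-q^s(h)\bigr)\le3\eta,\qquad r_j(\bar f^T)\ge\frac1n\sum_sq_j^s(f_s^T)-3\eta.\tag{6}$$

**An attainable target is nearly reached.** Suppose that $v\le W^*$, and let $(T^*,f^*)$ attain $W^*$. For every $h$ we have $\mu_s^{T^*}\cdot q^s(h)\le\Psi_{Q^s}(\mu_s^{T^*})$. Since $\mu_s^{T^*}$ vanishes on $T^*$, we also have $\mu_s^{T^*}\cdot r(f^*)\ge v|\mu_s^{T^*}|$. Averaging the first inequality of (6) over the mixture $f^*$ gives

$$\frac1n\sum_sD_{Q^s}(\mu_s^{T^*})\le3\eta.$$

Proposition 1 then gives $\frac1n\sum_sV_{T^*}(Q^s)\ge v-25\eta$. By the second inequality of (6),

$$W(T^*,\bar f^{T^*})\ge v-28\eta.$$

By Hoeffding's inequality, all the final estimates are within $\eta$ with probability at least $1-\delta'/3$. So, with probability at least $1-\delta'$, the run has two properties:

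- the returned pair has $W\ge\widehat W-\eta$;
- if $v\le W^*$, then $\widehat W\ge v-29\eta$.

**The search.** The length $\ell$ is multiplied by $2/3$ after each run, so the levels $\delta'$ sum to at most $\delta$. Suppose that all runs have the two properties.

When a pair is stored, it has $W\ge v-30\eta=v_-+\ell/3$. When no pair is stored, $W^*<v$. Thus the stored pair always has $W\ge v_-$, and always $W^*\le v_+$. At termination, $W\ge W^*-\varepsilon$.

Since $M(\eta)\le\min\{K,90M(\varepsilon)\}$, the run at length $\ell$ uses at most

$$\frac C{\ell^2}\left(M(\varepsilon)d+K\log\frac{KB\ell}{\delta\varepsilon}\right)$$

trials. Summing over the geometric sequence of lengths proves the theorem. $\square$

## B The lower bound

### B.1 Searching for a hidden coordinate

In all our instances a feature is a pair $(y,\xi)$. Here $y$ is one of finitely many *cells*, and $\xi\in\{-1,1\}^H$ with $H=2^{\lfloor d/2\rfloor}\ge2^{25}$. Our classes have at most $2KH\le2^d$ elements.

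Under a reference instance $P^0$, the vector $\xi$ is uniform and independent of the cell, for every task. There are $L$ disjoint groups of tasks. For $i\le L$ and $u\le H$, the instance $P^{i,u}$ differs from $P^0$ only on the tasks $k$ of group $i$. On these tasks its likelihood ratio with respect to $P^0$ is $1+\sigma(k,y)\xi_u$, where $|\sigma|\le\gamma\le1$.

The next lemma is an adaptive form of the second-moment method [19].

**Lemma 2** *Suppose that a strategy with budget $N$ outputs a list of at most $100$ coordinates, which contains $u$ with probability at least $2/3$ under every $P^{i,u}$. Then under $P^0$, each group receives more than $\log H/(2\gamma^2)$ trials with probability at least $1/2$. In particular, $N\ge L\log H/(4\gamma^2)$.*

*Proof.* Fix $i$ and put $n_0=\lfloor\log H/(2\gamma^2)\rfloor$. Interrupt the strategy when it requests its $(n_0+1)$-th trial in group $i$. Let $E$ be the event that this happens.

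Let $\Lambda_u$ be the likelihood ratio of the possibly interrupted record under $P^{i,u}$ against $P^0$. Conditioning trial by trial gives

$$\mathbb E_0\Lambda_u\Lambda_{u'}=1\quad(u\ne u'),\qquad\mathbb E_0\Lambda_u^2\le(1+\gamma^2)^{n_0}\le\sqrt H.$$

Hence $\mathbb E_0|H^{-1}\sum_u\Lambda_u-1|\le H^{-1/4}$. By Cauchy-Schwarz, the probability of listing $u$, averaged over $u$, is at most

$$P^0(E)+H^{-1/4}+\frac1H\,\mathbb E_0\Bigl[\mathbf 1_{E^c}\sum_{u\in\text{list}}\Lambda_u\Bigr]\le P^0(E)+11H^{-1/4}.$$

Since $11H^{-1/4}\le1/6$, we get $P^0(E)\ge1/2$. Summing the expected numbers of trials over the groups gives the bound on $N$. $\square$

Below, $\mathbb E_\xi$ is expectation over a uniform $\xi$. We will use Bessel's inequality: if $|F|\le1$, then $\sum_u(\mathbb E_\xi\,\xi_uF)^2\le1$.

### B.2 A first family of instances

Let tasks $1,\dots,t+2$ share a single cell $y$, and let each of them form a group. Under $P^{i,u}$, task $i$ has likelihood ratio $1+\gamma\xi_u$, with $\gamma=12\varepsilon$. Every other task has a private cell, on which all our classifiers are correct.

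For each $i$, fix another task $i'\le t+2$. Include in $\mathcal H$ the classifiers that, on the shared cell, answer $i$ if $\xi_u=1$ and $i'$ otherwise. Include also the classifier that always answers $i'$ there. Mixing the two, with weight $\gamma/(2+\gamma)$ on the latter, shows that under $P^{i,u}$

$$W^*\ge\frac{1+\gamma}{2+\gamma}\ge\frac12+2\varepsilon.$$

Any output retains at least two of the first $t+2$ tasks. Let $j,j'$ be the first two. On success, their rates sum to at least $1+2\varepsilon$. This forces $i\in\{j,j'\}$ and $\mathbb E_\xi\,\xi_uf(i\mid y,\xi)\ge1/6$.

By Bessel's inequality, at most $72$ coordinates have such a correlation with $f(j\mid y,\cdot)$ or $f(j'\mid y,\cdot)$. Lemma 2 gives

$$N^*\ge c\,(t+1)d/\varepsilon^2.\tag{7}$$

For a strategy that presents all tasks equally often, the first assertion of Lemma 2 gives $N/K\ge cd/\varepsilon^2$. This is the last claim of Theorem 2.

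### B.3 From hypergraphs to tasks

**Lemma 3** *Let $\varepsilon\le1/16$. Consider a hypergraph with nonempty edges, with at most $K/2$ vertices and edges in total, and with a weight $\omega(g,e)>0$ for each vertex $g$ of each edge $e$. Suppose that:*

1. *no set of at most $t$ vertices meets all the edges;*
2. *there are $L$ edges, called critical, each of which has a set $T_e$ of $t$ vertices that meets all the other edges;*
3. *$\sum_{e\ni g}\omega(g,e)\le1/2$ for every $g$, and $\sum_{g\in e}1/\omega(g,e)\le1/(16\varepsilon)$ for every $e$.*

*Then $N^*\ge cLd/\varepsilon^2$.*

*Proof.* Put $\Delta=8\varepsilon$. Condition 3 implies $\Delta|e|\le1/4$.

**The instances.** Each vertex or edge $a$ gives two *twin* tasks $a^+,a^-$. There are three kinds of cells.

- For $g\in e$, the *link* $(g,e)$ has mass $\omega(g,e)$ under each of $g^\pm$, and mass $\Delta$ under each of $e^\pm$.
- Each of the tasks $e^+$ and $e^-$ has its own private *tag*, of mass $\Delta(|e|-1)$.
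- The *home* of $a$ is shared by its twins and carries their remaining mass.

Every home has mass at least $1/2$. For an edge, this mass is $\kappa_e=1-\Delta(2|e|-1)$. Any remaining tasks have private cells, on which all our classifiers are correct.

The groups are the pairs $e^\pm$ with $e$ critical. Under $P^{e,u}$, task $e^\pm$ has likelihood ratio $1\pm2\Delta\xi_u$ on the home of $e$, and $1$ elsewhere.

**The benchmark.** For each critical $e$ and each $u$, define $h_{e,u}$ as follows.

- It gives each tag to its task, and each home to its pair.
- It gives a link $(g,e')$ to the pair $e'$ if $g\in T_e$, and to the pair $g$ otherwise.
- Within a pair it chooses the twin with the sign of $\xi_u$, except that it always answers $g^+$ on the home of a vertex $g\in T_e$.

Discard $g^-$ for $g\in T_e$. Under $P^{e,u}$, each retained vertex task has rate at least $1/2$. Each twin of an edge $e'\ne e$ has rate

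$$\Delta(|e'|-1)+\frac{\kappa_{e'}}2+\frac\Delta2|e'\cap T_e|=\frac12+\frac\Delta2\bigl(|e'\cap T_e|-1\bigr)\ge\frac12.$$

Each twin of $e$ has rate $1/2-\Delta/2+\kappa_e\Delta\ge1/2$. Hence $W^*\ge1/2$ under every $P^{e,u}$.

**Success reveals the coordinate.** Take any output $(T,f)$. There is an edge $e$ such that $T$ contains no twin of $e$ and no twin of a vertex of $e$. Otherwise, replacing each discarded edge task by a vertex of its edge would contradict condition 1. Choose the first such $e$.

Let $\alpha_g$ be the probability, for uniform $\xi$, that $f$ answers $e^+$ or $e^-$ on the link $(g,e)$. Let $F(\xi)$ be the value of $f(e^+\mid\cdot)-f(e^-\mid\cdot)$ on the home of $e$.

Suppose that the output succeeds under $P^{e^*,u}$. The twins of a vertex $g\in e$ have the same law, so

$$1-2\varepsilon\le r_{g^+}(f)+r_{g^-}(f)\le1-\omega(g,e)\alpha_g.$$

Condition 3 then gives $\sum_{g\in e}\alpha_g\le1/8$. Adding the contributions of the tags, the home and the links of $e$, we obtain

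$$1-\frac\Delta4\le r_{e^+}(f)+r_{e^-}(f)\le1-\Delta+\Delta\sum_{g\in e}\alpha_g+2\Delta\kappa_e\mathbf 1\{e=e^*\}\,\mathbb E_\xi\,\xi_uF.$$

Therefore $e=e^*$ and $\mathbb E_\xi\,\xi_uF\ge1/4$. The function $F$ is determined by the output, and at most $16$ coordinates have this correlation with it. Lemma 2 applies with $\gamma=16\varepsilon$. $\square$

### B.4 Proof of Theorem 2

Bound (7) suffices if $t=0$, if $\varepsilon>2^{-13}$, or if $K<24(t+1)$. Assume that none of these holds. Then $\tau\ge1$.

**A tree.** We build a tree of height $\tau$ in which a node of height $j$ has $b_j$ children and $n_j$ leaves below it. Start from $n_0=1$ and define

$$z_j=128\,\varepsilon\,2^{\tau+1-j}n_j,\qquad b_j=\bigl\lfloor2/\sqrt{z_{j-1}}\bigr\rfloor,\qquad n_j=b_jn_{j-1}.$$

We have $\varepsilon\le z_0\le512\,\varepsilon\log_2(1/\varepsilon)\le1$. Since $z_j=b_jz_{j-1}/2$, induction gives $b_j\ge2$ and

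$$\tfrac12\sqrt{z_{j-1}}\le z_j\le\sqrt{z_{j-1}}\le1.$$

It follows that $z_\tau\ge\frac14\varepsilon^{2^{-\tau}}\ge\frac18\varepsilon^{2^{-t}}$. For the last step, note that either $\tau=t$ or $\varepsilon^{2^{-\tau}}\ge1/2$. Consequently,

$$\frac{\varepsilon^{-1+2^{-t}}}{2048}\le n_\tau\le\frac1{256\varepsilon},\qquad b_jn_j\le\frac{4n_{j-1}}{z_{j-1}}=\frac{2^{j-\tau}}{128\varepsilon}.\tag{8}$$

Put

$$J=\left\lfloor\frac{t+1}{\tau+1}\right\rfloor,\qquad n'=\min\left\{n_\tau,\left\lfloor\frac K{12J}\right\rfloor\right\}\ge2.$$

Keep only the leftmost $n'$ leaves and their ancestors.

**Its hypergraph.** The vertices are the nodes other than the root. There are at most $2n'+\tau$ of them. The edges are of two kinds.

- Each of the $\tau$ levels is an edge, with all weights equal to $1/4$.
- Each leaf has an edge consisting of the siblings of the nodes on its path from the root. In this edge, a vertex of height $j-1$ has weight $1/(4n_j)$.

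Leaf edges are nonempty because $n'\ge2$.

A vertex of height $j-1$ lies in one level edge and in fewer than $n_j$ leaf edges. Its weights thus sum to at most $1/2$. By (8), the inverse weights sum to at most $4n_\tau\le1/(16\varepsilon)$ on a level edge, and to at most $4\sum_jb_jn_j\le1/(16\varepsilon)$ on a leaf edge. This is condition 3.

The path to a leaf has $\tau$ vertices and meets every level edge. It also meets the edge of every other leaf, at the level where the two paths separate. Adding one vertex of the leaf's own edge gives $\tau+1$ vertices that meet all edges.

No $\tau$ vertices meet all edges. Indeed, such a set would have exactly one vertex on each level. Walk down from the root, moving to the selected vertex whenever it is a child of the current node, and to any child otherwise. No sibling of a visited node is selected, so the edge of the leaf reached is missed.

**Conclusion.** Take $J$ disjoint copies of this hypergraph. Add $t+1-J(\tau+1)$ further edges, each consisting of one new vertex with weight $1/2$. The number of vertices and edges is at most $3Jn'+2(t+1)\le K/2$.

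Meeting all edges requires $t+1$ vertices, and each of the $Jn'$ leaf edges is critical. By (8),

$$Jn'\ge c\min\left\{K,\ \frac{t+1}{\tau+1}\,\varepsilon^{-1+2^{-t}}\right\}.$$

Lemma 3 completes the proof. $\square$

## C Proof of Theorem 3

Put $\ell=\log(1/\varepsilon)$, $q=\lfloor1/(8\varepsilon\ell)\rfloor\ge2$ and $\gamma=16\varepsilon$. Let $\mathcal C\subset[q]^t$ be a maximal set of words at mutual Hamming distance at least $t/\ell$. At most $2^tq^{t/\ell}\le(2e)^t$ words lie within distance less than $t/\ell$ of a given word. Hence $|\mathcal C|\ge(q/6)^t$.

Take one task for each pair $(j,a)\in[t]\times[q]$ and one for each $z\in\mathcal C$. This makes at most $2q^t\le K$ tasks, and we add further tasks to reach $K$. The cell records the task and two independent coins. The first coin is fair, and the second shows heads with probability $1/(1+\gamma)$.

The groups of Appendix B.1 are the single tasks $z\in\mathcal C$. Under $P^{z,u}$, task $z$ has likelihood ratio $1+\gamma\xi_u$. The classifier $h_{z,u}$ behaves as follows.

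- It is always wrong on the $t$ tasks $(j,z_j)$.
- On task $z$, it is right exactly when $\xi_u=1$ and the second coin shows heads.
- On every other task, it is right exactly when the first coin shows heads.

Under $P^{z,u}$, discarding the tasks $(j,z_j)$ and using $h_{z,u}$ shows that $W^*\ge1/2$.

Consider a successful mixture, and let $\pi$ be the distribution it induces on $\mathcal C$. A retained task $(j,a)$ has rate $(1-\pi\{z_j=a\})/2$, so $\pi\{z_j=a\}\le2\varepsilon$. Since $2q\varepsilon<1$, for each $j$ some task $(j,a_j)$ must be discarded. These tasks use up all $t$ discards.

Under $\pi$, the expected distance from the word $(a_1,\dots,a_t)$ is therefore at most $2q\varepsilon t$. Every codeword other than a nearest one is at distance at least $t/(2\ell)$ from this word. By Markov's inequality, these codewords have total mass at most $4q\varepsilon\ell\le1/2$. Thus some $z$ has $\pi(z)\ge1/2$.

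Task $z$ is retained, and no classifier has rate above $1/2$ on it. Each $h_{z,u'}$ whose index is not that of the true instance has rate

$$\frac1{2(1+\gamma)}\le\frac12-4\varepsilon$$

on this task. Such classifiers can have total weight at most $1/4$. Hence the classifier indexed by the true instance has weight at least $1/4$.

Listing the coordinates of the classifiers with weight at least $1/4$ gives a list of size at most four. Lemma 2 yields $N\ge c\,|\mathcal C|\,d/\varepsilon^2$, as claimed. $\square$
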